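# Are Lock-Free Algorithms Still Fair When Conflicts Are Partial?

Claude

*Autonomous unpublished manuscript*

## Abstract

Alistarh, Censor-Hillel and Shavit showed that, under a uniformly random scheduler, a lock-free retry loop serves all $n$ processes equally well. In their model, each successful operation invalidates every other pending attempt. We ask what happens when only some operations conflict, as specified by a symmetric matrix of independent conflict probabilities. The answer depends on the number $s$ of reads that precede the atomic validation step.

For $s=1$, a process population that runs the loop back to back forgets its initial state within $O(n\log n)$ steps, for *every* conflict matrix. Its system latency is $O(1+\sqrt d)$, where $d$ is the average row sum.

For $s\ge2$, there is a phase transition at
$$d^*(s)=\frac{(s+1)s^s}{(s-1)^{s+1}},$$
among matrices with small entries and common row sum $d$. If $d\le d^*(s)$, all processes quickly reach nearly the same completion rate. For every $d>d^*(s)$, there is a perfectly symmetric workload on which half of the processes spontaneously gain an advantage and keep it for $e^{\Omega(n)}$ steps. The advantage grows like $d^s$. On bipartite Ramanujan conflict graphs of large constant degree, a brief head start also causes exponentially long unfairness.

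## 1 Introduction

A lock-free algorithm promises progress to the system, but not to any particular process. Alistarh, Censor-Hillel and Shavit [1] explained why this is often enough. They studied the class $SCU(q,s)$, in which an operation runs a preamble of $q$ steps and then repeats $s$ reads and a compare-and-swap until it succeeds. Under the uniform stochastic scheduler, every process receives the same share of the completed operations. For $s=1$, the system completes an operation every $O(q+\sqrt n)$ steps.

All operations in this class conflict, because they validate against one register. Scalable data structures and transactional memories are designed to avoid this: operations that commute, or that touch different data, should leave each other alone.

This suggests a question: *does fairness survive when conflicts are removed?* If all processes play identical roles, their shares over an infinite execution are equal by symmetry. However, partial conflicts create feedback. A process that succeeds delays its rivals, which helps their other rivals, who delay them further. Equal long-run shares are of little use if this feedback sustains an advantage for longer than any real execution.

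**Contribution.** We extend $SCU(q,s)$ with a symmetric matrix $P$, where $p_{uv}$ is the probability that a success by $u$ invalidates a pending attempt by $v$. We call the row sums *degrees*. The analysis in [1] treats the scan length as a scaling factor. With partial conflicts, it decides whether fairness can break.

- **One read is always efficient.** For $s=1$ and every $P$ of average degree $\bar d$, the system latency is at most $2q+4+16\sqrt{\bar d}$ (Theorem 1). The theorem also covers processes of unequal speeds.
- **One read never sustains an accidental advantage.** For $s=1$, $q=0$ and every $P$, the system reaches its stationary behavior in $O(n\log n)$ steps (Theorem 2).
- **Longer scans have a sharp threshold.** Let $s\ge2$ and $q=0$. Every matrix with common degree $d\le d^*(s)$ and sufficiently small entries is approximately fair (Theorem 3). For every $d>d^*(s)$, a symmetric workload with two methods becomes unfair within $O(n\log n)$ expected steps, from any initial state. It stays so for $e^{\Omega(n)}$ steps (Theorem 4).
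- **Random conflicts are not the cause.** For $s\ge2$ and $q=0$, a head start of a fraction of a step per process persists for exponential time on fixed, vertex-transitive conflict graphs of large constant degree (Theorem 5).

For example, $d^*(2)=12$. With two reads and degree $30$, the losing half in Theorem 4 runs about $62$ times slower than the winning half, although the code and the scheduler treat both halves identically.

**Related work.** The closest work is [1] and its extension to non-uniform scheduling distributions by Alistarh, Sauerwald and Vojnović [2]. Both assume that all operations conflict. Their single-read upper bounds on system latency are special cases of Theorem 1. Atalar, Renaud-Goud and Tsigas model the throughput of retry loops [3] and, under a Poisson hypothesis, of search structures [4]. Bender et al. [5] construct primitives that tolerate write contention under a different stochastic scheduler. Independent pairwise conflicts are a classical model of transaction workloads [7]. We know of no earlier mixing bound or fairness threshold for retry loops with partial conflicts.

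Symmetry breaking is well known in *blocking* systems, such as loss networks [11] and carrier-sense networks [6], whose stationary law is the hard-core model. Our chains are not reversible, and no process ever waits. Nevertheless, our equilibrium equation turns out to be the hard-core recursion on a tree of branching number $s$. Its threshold (Lemma 1) is classical [11]. The case $s=1$ is analogous to the absence of a phase transition for matchings [9].

We use bounding chains [8, 10], fluid limits [12], influence estimates for particle systems [13], and monotone dynamics [15].

**Roadmap.** Section 2 gives the model, and Section 3 lists the tools. Section 4 treats $s=1$. Section 5 proves the threshold for $s\ge2$, and Section 6 treats fixed graphs.

## 2 System Model

### 2.1 The Class $SCU_P(q,s)$

Let $V$ be a set of $n\ge2$ processes, none of which crashes. A *conflict matrix* $P=(p_{uv})$ is symmetric, with entries in $[0,1]$ and zero diagonal. The *degree* of $v$ is $\sum_u p_{uv}$. The matrix is *$d$-regular* if all degrees equal $d$, and *transitive* if its automorphisms act transitively on $V$.

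Each process performs operations forever. An operation consists of $q$ preamble steps, followed by *attempts* until one succeeds. An attempt consists of $s$ scan steps and one validation step. It is *open* from its first step until its validation, and it starts out *valid*. If it is still valid at validation, it *commits*. A commit by $u$ invalidates the open attempt of each $v$ independently with probability $p_{uv}$. For couplings, we toss these coins at every step of $u$ and ignore them unless the step is a commit.

The *position* of a process in the loop is the number $j\in\{0,\dots,s\}$ of steps it has taken in its current attempt. A process is *armed* if it is valid at position $s$. We write $\eta_v$ for the indicator that $v$ is armed.

An attempt fails only if another commits, so these algorithms are lock-free. Taking $p_{uv}=1$ for all $u\ne v$ gives the class of [1]. Any 0/1 matrix can be realized with one version register per process. The first scan step reads the process's own register. Validation atomically checks it and, on success, writes fresh versions to the neighbors' registers. We count this multi-word validation as one step.

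### 2.2 Schedulers and Complexity Measures

Process $v$ takes steps at the times of an independent Poisson clock of rate $r_v>0$. Except in Theorem 1, all rates equal $1$. The sequence of steps is then exactly the uniform stochastic scheduler of [1]. A unit of time is called a *round*, and contains $n$ steps in expectation.

The system is a finite Markov chain. From any state, running each process alone until it commits leads to the same state. Hence the stationary distribution is unique.

Let $x_v$ be the stationary commit rate of $v$, that is, $r_v$ times the probability that $v$ is armed. The *system latency* and the *individual latency* are
$$W=\frac{\|r\|_1}{\sum_v x_v},\qquad W_v=\frac{\|r\|_1}{x_v}.$$
For transitive $P$ and the uniform scheduler, uniqueness gives $W_v=nW$. Our concern is how long an execution must be for this equality to show.

## 3 Background

The *drift* $\mathcal Lf$ of a function $f$ of a finite Markov chain is its instantaneous expected rate of change. Dynkin's formula says that $f(X_t)-\int_0^t\mathcal Lf$ is a martingale. We write $\varphi_t$ for the flow of a differential equation, and use five standard facts.

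1. **Lyapunov norms.** If all eigenvalues of $J$ have negative real part, then some inner product satisfies $\langle z,Jz\rangle\le-\gamma\|z\|^2$ with $\gamma>0$. If $J$ is the Jacobian at an equilibrium, the flow contracts small balls around it in this norm, and its basin of attraction is open.
2. **Comparison [15].** On an invariant box, a system whose Jacobian has nonnegative off-diagonal entries preserves the coordinatewise order. If $\varphi_t(z)\ge z$ for all small $t$, the trajectory increases to an equilibrium. The same holds with the order reversed.
3. **Perron–Frobenius.** If $M$ is irreducible with nonnegative off-diagonal entries, every nonzero nonnegative solution of $u'=Mu$ converges in direction to a strictly positive vector.
4. **Eneström–Kakeya.** If the coefficients of a polynomial are positive and nonincreasing, starting from the leading one, then its roots satisfy $|w|\le1$. Since $1$ is not a root, they satisfy $\operatorname{Re}w<1$.
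5. **Tanner's bound [16].** In a $d$-regular bipartite graph with sides of size $m$ and second largest eigenvalue at most $\nu$, every subset $S$ of one side satisfies $|N(S)|\ge d^2|S|/(\nu^2+d^2|S|/m)$.

## 4 Analysis of Single-Read Loops

When $s=1$, every valid open attempt is armed. So whenever $u$ is in a position to invalidate $v$, process $v$ is equally in a position to invalidate $u$. Both proofs in this section rest on this reciprocity.

### 4.1 System Latency

**Theorem 1.** *For every conflict matrix $P$ of average degree $\bar d$, the system latency of $SCU_P(q,1)$ under the uniform scheduler is at most $2q+4+16\sqrt{\bar d}$. For general rates, with $Q=\sum_{u,v}p_{uv}r_u^2r_v^2$,*
$$W\le\|r\|_1\left(\frac{(2q+4)\|r\|_\infty}{\|r\|_2^2}+\frac{16\sqrt Q}{\|r\|_2^3}\right).$$

*Proof.* Consider the stationary system, and let $X=\sum_vx_v$. Process $v$ fails at rate
$$f_v=\sum_up_{uv}r_u\Pr[u,v\text{ armed}].$$
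Counting its steps gives $r_v=(q+2)x_v+2f_v$.

Fix $\tau>0$, and call a process *old* if it has taken no step in the last $\tau$ time units. Invalidating an old armed process ends an armed period of length at least $\tau$. Since $v$ is armed for a fraction $x_v/r_v$ of the time,
$$\sum_up_{uv}r_u\Pr[u,v\text{ armed},\ v\text{ old}]\le\frac{x_v}{r_v\tau}.$$
The clocks are independent, so for $u\neq v$ the probability that neither is old is at most $r_ur_v\tau^2$. By the symmetry of $P$,
$$\sum_vr_vf_v=\sum_{u,v}p_{uv}r_ur_v\Pr[u,v\text{ armed}]\le\frac{2X}{\tau}+\tau^2Q.$$
Therefore $\|r\|_2^2\le(q+2)\|r\|_\infty X+4X/\tau+2\tau^2Q$. Take $\tau=\|r\|_2/(2\sqrt Q)$, or let $\tau\to\infty$ if $Q=0$, and solve for $1/X$. In the uniform case, $Q=n\bar d$. ∎

The square root cannot be improved in general, because disjoint cliques are independent copies of the system of [1, 2].

### 4.2 Convergence and Fairness

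**Theorem 2.** *Run $SCU_P(0,1)$ under the uniform scheduler, with any conflict matrix and from any state. After $t$ rounds, the total variation distance from stationarity is at most $2ne^{-2t/3}$. The number $N_v(T)$ of commits by $v$ in $T$ rounds satisfies*
$$\mathbb E\big(N_v(T)-x_vT\big)^2=O\big(x_vT\log n+\log^2n\big),$$
*with an absolute constant.*

*Proof.* First fix the initial positions, the clocks and the coins. We maintain bits $\eta_v^-\le\eta_v\le\eta_v^+$ that are correct for every choice of the initial validity flags. Initially $\eta^-_v=0$, and $\eta^+_v$ is the position of $v$. A read by $u$ sets both of its bits to $1$. A validation by $u$ performs
$$\eta^+_v\leftarrow\eta^+_v(1-\eta^-_u),\qquad\eta^-_v\leftarrow\eta^-_v(1-\eta^+_u)$$
for every $v$ whose coin comes up, and then sets both bits of $u$ to $0$. These rules preserve the inequalities.

Let $U=\sum_v(\eta_v^+-\eta_v^-)$. Both bits vanish at position $0$, so
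$$\mathcal LU=-U-\sum_{u,v}p_{uv}\big(\eta_v^+\eta_u^--\eta_v^-\eta_u^+\big)=-U.$$
The double sum cancels exactly because $P$ is symmetric. Hence $\mathbb EU(t)=U(0)e^{-t}\le ne^{-t}$.

Now take two copies in arbitrary states. Give each process independent clocks in the two copies until its positions agree, which happens at rate $2$, and a common clock afterwards. At time $t/3$ all positions agree, except with probability $ne^{-2t/3}$. From then on use common coins too. The copies agree at time $t$, except with a further probability $ne^{-2t/3}$. This proves the first claim.

For the second, let $\Delta(t)=\min(1,2ne^{-2t/3})$ and $I=\int_0^\infty\Delta=O(\log n)$. The martingale $N_v(T)-\int_0^T\eta_v$ has second moment $\mathbb E\int_0^T\eta_v\le x_vT+I$. For $t<t'$, the Markov property gives
$$\big|\mathbb E[(\eta_v(t)-x_v)(\eta_v(t')-x_v)]\big|\le(2x_v+\Delta(t))\,\Delta(t'-t).$$
Thus $\int_0^T(\eta_v-x_v)$ has second moment at most $2(2x_vT+I)I$. ∎

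If $P$ is transitive of degree $d$, then $x_v=1/W\ge1/(4+16\sqrt d)$. For any fixed $\varepsilon>0$, a window of $O((1+\sqrt d)\log n)$ rounds therefore gives any specified process its fair share, up to a factor $1\pm\varepsilon$, with probability at least $1-\varepsilon$.

## 5 Analysis of Longer Scans

From now on $s\ge2$, $q=0$, and the scheduler is uniform. The position of each process then walks around a cycle, independently of everything else, and converges to the uniform distribution. Put $\rho=1/(s+1)$ and
$$F(\lambda)=d\rho\,(1+\lambda)^{-s}.$$
A process invalidated at constant rate $\lambda$ commits at rate $F(\lambda)/d$.

Let $\lambda_0$ be the fixed point of the decreasing function $F$. Lemma 1 will show that, for $d>d^*(s)$, there is a unique pair $\lambda_-<\lambda_+$ that $F$ exchanges. Recall that the probability of being armed is the instantaneous commit rate.

**Theorem 3.** *Let $s\ge2$, $0<d\le d^*(s)$ and $\varepsilon>0$. There are $T,\delta>0$ such that the following holds for every $d$-regular $P$ with entries at most $\delta$. From every initial state of $SCU_P(0,s)$, for every $v$ and all $t\ge T$,*
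$$\big|\Pr[v\text{ is armed at time }t]-\lambda_0/d\big|\le\varepsilon.$$

The theorem can be restarted at any moment, so no appreciable advantage is remembered for more than $T$ rounds.

In the *two-method workload*, $V$ is split into sides $L$ and $R$ of size $m=n/2$. Operations on the same side never conflict, and operations on opposite sides conflict with probability $d/m$. This matrix is transitive and $d$-regular, and its entries tend to $0$.

**Theorem 4.** *Let $s\ge2$, $d>d^*(s)$ and $\varepsilon>0$. There are $c,C>0$ such that the following holds for $SCU_P(0,s)$ on the two-method workload, for all large $n$ and every initial state. There is a stopping time $\tau$, with $\mathbb E\tau\le C\log n$, at which one side is declared the winner. With probability at least $1-e^{-cn}$, throughout $[\tau,\tau+e^{cn}]$ the armed fraction is within $\varepsilon$ of $\lambda_+/d$ on the winning side, and within $\varepsilon$ of $\lambda_-/d$ on the other side.*

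**Proof Strategy.** Below the threshold, we show that invalidation rates are concentrated, and squeeze them by iterating $F$. Above it, we pass to a system chain that counts processes, as in [1]. This chain follows a differential equation with two stable unfair equilibria and an unstable fair one. We show that every trajectory comes close to one of the three, and that the scheduler's noise drives the chain away from the fair one in logarithmic time.

### 5.1 Analysis Preliminaries

For $i\in\{0,+,-\}$, write $\theta_i=\lambda_i/(1+\lambda_i)$.

**Lemma 1.** *Let $G=F\circ F$. If $d\le d^*(s)$, then $\lambda_0$ is the only fixed point of $G$. Otherwise $G$ has exactly three fixed points $\lambda_-<\lambda_0<\lambda_+$, and $s\theta_0>1>s^2\theta_-\theta_+$.*

*Proof.* If $G(a)=a$ and $b=F(a)$, then $G'(a)=s^2ab/((1+a)(1+b))$. In particular $G'(\lambda_0)=(s\theta_0)^2$. Since $\lambda_0(1+\lambda_0)^s=d\rho$, the quantity $s\theta_0$ increases with $d$. It equals $1$ when $\lambda_0=1/(s-1)$, that is, when $d=d^*(s)$.

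Suppose $a<b$, and put $t=(1+a)/(1+b)<1$. Then $a/b=t^s$, which gives
$$b=\frac1{t+\dots+t^{s-1}},\qquad G'(a)=G'(b)=\frac{s^2t^{s-1}}{(1+t+\dots+t^{s-1})^2}<1\tag{1}$$
by the AM–GM inequality. Two fixed points with $G'<1$ enclose a fixed point with $G'\ge1$. So there is at most one fixed point above $\lambda_0$, and there is none if $d<d^*(s)$. There is none at $d=d^*(s)$ either, since by (1) it would persist for slightly smaller $d$. For $d>d^*(s)$ there is one, because $G'(\lambda_0)>1$ and $G$ is bounded. Finally, $F$ exchanges the fixed points above $\lambda_0$ with those below. ∎

By (1), as $d\to\infty$ we have $t\to0$, $\lambda_-\to0$ and $1/t\sim\lambda_+\sim d\rho$. The winners' advantage is therefore
$$\lambda_+/\lambda_-\sim\big(d/(s+1)\big)^s.$$
For $s=2$, the values $\lambda_\pm$ are the roots of $\lambda^2-(d/3-2)\lambda+1$. At $d=30$, their ratio is $31+8\sqrt{15}\approx62$.

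**Lemma 2.** *Let $y_0(t)$ be the probability that a process is at position $0$. Let $\lambda(t)\ge0$, and let $y_1,\dots,y_s\in[0,1]$ satisfy $y_j'=y_{j-1}-(1+\lambda)y_j$. With $k_j(a)=a^{j-1}e^{-a}/(j-1)!$,*
$$y_j(t)=\rho\int_0^Ak_j(a)\exp\Big(-\int_{t-a}^t\lambda\Big)da+o(1)\tag{2}$$
*as $A\to\infty$ and $t-A\to\infty$, uniformly in $\lambda$ and in the initial values. If the equations hold only up to an additive error $\varepsilon$, then (2) has a further error of at most $s\varepsilon$.*

*Proof.* Apply variation of constants on $[t-A,t]$. The values at time $t-A$ contribute at most $\sum_{i\le j}k_i(A)$. The input $y_0$ is uniformly close to $\rho$ on this interval. Each error term is integrated against a kernel of mass at most $1$. ∎

For constant $\lambda$ and $j=s$, the right side of (2) tends to $F(\lambda)/d$.

### 5.2 Below the Threshold

Let $\Lambda_v=\sum_up_{uv}\eta_u$ be the rate at which an attempt of $v$ is invalidated.

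**Lemma 3.** *If $P$ is $d$-regular with entries at most $\delta$, then from any fixed state, $\operatorname{Var}\Lambda_v(t)\le((1+d)^2+d)\,t\,e^{2dt}d\delta$.*

*Proof.* Run two copies that initially differ only at process $w$, with common clocks and coins. A process $u$ starts to differ only when a differing process takes a step and its coin for $u$ comes up. So $u$ has differed by time $t$ with probability at most $(e^{tP})_{uw}$.

Let $g_t$ be $\mathbb E\Lambda_v(t)$, viewed as a function of the initial state. For all $t'\le t$, changing the state of $w$ changes $g_{t'}$ by at most $a_w=(Pe^{tP})_{vw}$. The matrix $P$ has operator norm $d$, and its rows have squared norm at most $d\delta$. Hence $\|a\|_2^2\le e^{2dt}d\delta$.

Consider the martingale obtained by evaluating $g_{t-t'}$ on the state at time $t'$. It ends at $\Lambda_v(t)$. A step by $w$, with coins $\chi_{wu}$, changes it by at most $a_w+\sum_u\chi_{wu}a_u$. Its variance therefore grows at rate at most
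$$\sum_w\Big((a_w+(Pa)_w)^2+\sum_up_{wu}a_u^2\Big)\le((1+d)^2+d)\|a\|_2^2.\qquad∎$$

*Proof of Theorem 3.* For $j\geq 1$, let $y_{v,j}(t)$ be the probability that $v$ is valid at position $j$. Let $y_{v,0}$ be the probability of position $0$, and let $\lambda_v=\mathbb E\Lambda_v=\sum_up_{uv}y_{u,s}$. By Lemma 3, on any fixed time interval,
$$y_{v,j}'=y_{v,j-1}-(1+\lambda_v)y_{v,j}+O(\sqrt\delta).$$

Call $[a,b]$ a *trap* if for every $\varepsilon>0$ there are $T,\delta$ such that $\lambda_v(t)\in[a-\varepsilon,b+\varepsilon]$. This must hold for all $t\ge T$, all $v$, all initial states, and all $d$-regular matrices with entries at most $\delta$. Clearly $[0,d]$ is a trap.

Given a trap $[a,b]$, apply Lemma 2 at time $t=T+A$. Choosing first $T$ and $A$ large, and then $\delta$ small, we get
$$F(b)-O(\varepsilon)\le d\,y_{v,s}(t)\le F(a)+O(\varepsilon).\tag{3}$$
This holds from every initial state, so the Markov property extends it to all later times. Since $\lambda_v$ is an average of the values $d\,y_{u,s}$, the interval $[F(b),F(a)]$ is also a trap.

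Starting from $[0,d]$, these intervals are nested, and their endpoints converge to fixed points of $G$. By Lemma 1, both limits are $\lambda_0$. After finitely many iterations, (3) gives the theorem. ∎

### 5.3 Above the Threshold

#### 5.3.1 The System Chain

Let $\sigma_{L,j}$ be the fraction of $L$ at position $j$. For $j\geq1$, let $y_{L,j}$ be the fraction of $L$ that is valid at position $j$, and put $y_{L,0}=\sigma_{L,0}$. Define the same quantities for $R$.

These fractions form a Markov chain $Z$. It lives in the compact set $D$ on which $\sigma_L,\sigma_R$ are probability vectors and $0\le y\le\sigma$. Its drift is exactly
$$\sigma_{L,j}'=\sigma_{L,j-1}-\sigma_{L,j},\qquad y_{L,j}'=y_{L,j-1}-(1+d\,y_{R,s})\,y_{L,j},\tag{4}$$
together with the equations obtained by exchanging $L$ and $R$. The indices of $\sigma$ are taken modulo $s+1$. The flow $\varphi_t$ of (4) preserves $D$.

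**Lemma 4.** *For all $T,\varepsilon>0$ there is $c>0$ such that, for large $m$ and from any state, $Z(t)$ stays within $\varepsilon$ of $\varphi_t(Z(0))$ on $[0,T]$, except with probability $e^{-cm}$.*

*Proof.* Steps occur at rate $2m$. A step changes each coordinate by at most $k/m$, where $k-1$ is dominated by a $\mathrm{Bin}(m,d/m)$ variable. The exponential moments of $k$ are bounded uniformly in $m$.

If $M$ is the martingale part of a coordinate, it follows that $\exp(\alpha mM(t)-C\alpha^2mt)$ is a supermartingale for $|\alpha|\le1$ and some constant $C$. Take $|\alpha|$ small and apply the maximal inequality. This shows that $\sup_{t\le T}|M|$ exceeds any fixed positive constant with probability $e^{-\Omega(m)}$. Grönwall's inequality finishes the proof. ∎

Let $D_0\subset D$ be the invariant box on which all position fractions equal $\rho$. It contains every limit point of every trajectory. On $D_0$, write $z\succeq\tilde z$ if $y_L\ge\tilde y_L$ and $y_R\le\tilde y_R$. Fact 2, in the coordinates $(y_L,-y_R)$, shows that the flow preserves this order.

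At an equilibrium, $y_{L,j}=\rho(1+d\,y_{R,s})^{-j}$, and symmetrically for $R$. By Lemma 1, there are exactly three equilibria $z_0,z_+,z_-$. At these points, $(d\,y_{L,s},d\,y_{R,s})$ equals $(\lambda_0,\lambda_0)$, $(\lambda_+,\lambda_-)$ and $(\lambda_-,\lambda_+)$, respectively.

#### 5.3.2 The Deterministic Dynamics

**Lemma 5.** *At $z_\pm$, all eigenvalues of the Jacobian have negative real part. At $z_0$ the same holds, except for one simple eigenvalue $\mu>0$. Its eigenvector $h$ is zero on positions, strictly positive on $y_L$, and strictly negative on $y_R$.*

*Proof.* The Jacobian is block triangular. The position block has eigenvalues $\omega-1$, where $\omega^{s+1}=1$ and $\omega\ne1$.

For the other block, put $\kappa_L=1+d\,y_{R,s}$ and $S(w)=\sum_{i=1}^sw^{-i}$. An eigenvector $g$ whose eigenvalue $\mu$ has $\operatorname{Re}\mu\ge0$ satisfies
$$(\kappa_L+\mu)g_{L,j}=g_{L,j-1}-d\,y_{L,j}\,g_{R,s},\qquad g_{L,0}=0.\tag{5}$$
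Solving this recurrence gives
$$g_{L,s}=-\frac{d\,y_{L,s}}{\kappa_L}\,S(1+\mu/\kappa_L)\,g_{R,s},$$
and symmetrically for $R$. Neither $g_{L,s}$ nor $g_{R,s}$ is zero, since otherwise $g=0$. Also $|S|\le s$ at these arguments. At $z_\pm$, multiplying the two relations gives $1\le s^2\theta_-\theta_+$, contradicting Lemma 1.

At $z_0$, the block splits into the subspaces $g_L=g_R$ and $g_L=-g_R$. In the variable $w=1+\mu/(1+\lambda_0)$, their characteristic polynomials are, respectively,
$$w^s+\theta_0(w^{s-1}+\dots+1)\quad\text{and}\quad w^s-\theta_0(w^{s-1}+\dots+1).$$
Fact 4 applies to the first. The second is negative at $w=1$, so it has a root $w_0>1$. After division by $w-w_0$, the coefficient of $w^{s-1-k}$ is $\theta_0\sum_{i=1}^{s-k}w_0^{-i}$. These coefficients are positive and decreasing, so Fact 4 applies to the remaining roots. The signs of $h$ follow from (5) with $g_{R,s}=-1$. ∎

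The delay between a first read and a commit could conceivably keep a trajectory oscillating away from all three equilibria. The next lemma rules this out.

**Lemma 6.** *(a) If $z\in D_0$, $z\succeq z_0$ and $z\ne z_0$, then $\varphi_t(z)\to z_+$. The symmetric statement holds for $z_-$.*

*(b) Every trajectory in $D$ has an equilibrium among its limit points.*

*Proof.* (a) Let $y^0_j>0$ be the coordinates of $z_0$. The differences $a_j=y_{L,j}-y_j^0$ and $b_j=y^0_j-y_{R,j}$ stay nonnegative. With $a_0=b_0=0$, they satisfy
$$a_j'=a_{j-1}-(1+d\,y_{R,s})a_j+d\,y_j^0b_s,\qquad b_j'=b_{j-1}-(1+d\,y_{L,s})b_j+d\,y_j^0a_s.$$
One of them is positive initially, so all are positive at time $1$. Hence $\varphi_1(z)\succeq z_0+\alpha h$ for small $\alpha>0$.

The vector field at $z_0+\alpha h$ is $\alpha\mu h+O(\alpha^2)$. By Fact 2, the trajectory of this point increases to an equilibrium, which must be $z_+$. The trajectory of the greatest element of $D_0$ decreases to an equilibrium that dominates $z_+$, and hence to $z_+$. The trajectory of $\varphi_1(z)$ lies between these two.

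(b) Let $\Theta(t)=d\int_0^t(y_{L,s}-y_{R,s})$ be the cumulative lead of $L$. If $\Theta$ is unbounded, we may assume by symmetry that it is unbounded above. In that case, choose times $t_k\to\infty$ at which it attains its running maximum. If $\Theta$ is bounded, choose $t_k\to\infty$ with $\Theta(t_k)\to\limsup\Theta$. In both cases, for every fixed $A$,
$$\Theta(t_k)-\Theta(t_k-a)\ge-o(1)\quad\text{uniformly for }a\in[0,A].$$
So over each interval $[t_k-a,t_k]$, the integrated invalidation rate of $L$ is at most that of $R$, up to $o(1)$. By (2), $y_{L,j}(t_k)\ge y_{R,j}(t_k)-o(1)$ for all $j$.

Let $\Omega$ be the set of limit points, which is closed and forward invariant. We have shown that $\Omega$ contains a point $(y_L,y_R)$ that dominates the symmetric point $(y_R,y_R)$.

Every symmetric trajectory in $D_0$ converges to $z_0$. To see this, substitute $w=\exp(d\int_0^ty_s)$ and $u_j=wy_j$. The equations become linear:
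$$w'=d\,u_s,\qquad u_1'=\rho w-u_1,\qquad u_j'=u_{j-1}-u_j\quad(j\ge2).$$
By Fact 3, the ratios $y_j=u_j/w$ converge. The limit is a symmetric equilibrium, so it is $z_0$.

By comparison, $\Omega$ contains a point $z\succeq z_0$. By (a), it contains $z_0$ or $z_+$. ∎

#### 5.3.3 Leaving the Fair Equilibrium

**Lemma 7.** *There are a neighborhood $U_0$ of $z_0$ and compact subsets $K_\pm$ of the basins of $z_\pm$ with the following property. From any state in $U_0$, there is a stopping time of expectation $O(\log m)$ at which $Z\in K_+\cup K_-$ with probability $1-o(1)$.*

*Proof.* Write $Z-z_0=\xi h+\zeta$, where $\zeta$ lies in the stable subspace of the Jacobian $J$ at $z_0$. Equip this subspace with the norm of Fact 1, and let $\ell^2=\xi^2+\|\zeta\|^2$. Let $\tau_0$ be the first time that $\ell>\beta$, where $\beta$ is a small constant.

*Exit time.* Put $Y=m(A\xi^2-\|\zeta\|^2)$ and $H=1+m\ell^2$, for a constant $A\geq1$. Below, $\sum$ denotes a sum over transitions weighted by their rates, and $\Delta$ denotes a jump. Then
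$$\mathcal LY\ge2m\big(A\mu\xi^2+\gamma\|\zeta\|^2\big)-O(Am\ell^3)+m\sum\big(A(\Delta\xi)^2-\|\Delta\zeta\|^2\big).$$

The jump bounds in Lemma 4 give $m\sum\|\Delta\zeta\|^2=O(1)$. We claim that $m\sum(\Delta\xi)^2=\Omega(1)$ near $z_0$. Since $h$ is supported on the $y$-coordinates, $\xi$ depends on one of them, say $y_{L,j}$. Commits by $R$ occur at rate $\Omega(m)$. With probability $\Omega(1)$, such a commit invalidates no valid attempt. With probability $\Omega(1)$, it invalidates exactly one, at position $j$. The two resulting jumps of $\xi$ differ by $\Omega(1/m)$, which proves the claim.

Choosing $A$ large and then $\beta$ small, we obtain $\mathcal LY\ge c_1H$ before $\tau_0$, for some $c_1>0$. With $k$ as in Lemma 4, we also have $|\Delta Y|=O(\ell k+k^2/m)$. Therefore
$$\sum(\Delta Y)^2(1+|\Delta Y|)\le C_1H.$$

Let $\psi(Y)=\operatorname{arsinh}(Y/B)$, where $B=\max(1,2C_1/c_1)$. Then $\psi'(Y)=(B^2+Y^2)^{-1/2}$, $|\psi''|\le\psi'/B$, and $\psi'(Y+u)\le(1+|u|)\psi'(Y)$. Taylor's formula gives
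$$\mathcal L\psi(Y)\ge\psi'(Y)\,(c_1-C_1/B)\,H.$$
Since $H\ge1+|Y|/A$, the right side is at least a positive constant. On the other hand, $|\psi(Y)|=O(\log m)$ on all of $D$. Dynkin's formula yields $\mathbb E\tau_0=O(\log m)$.

*Exit location.* Let $U_0$ be the ball $\ell<\varepsilon_0$, where $\varepsilon_0\le\beta^2$. With probability $1-o(1)$, we have $\tau_0\le m$, and the chain follows the flow to within $\varepsilon_0$ during each of the first $m$ rounds. Assume both. For integers $i<\tau_0$ and $t\le1$,
$$Z(i+t)-z_0=e^{tJ}(Z(i)-z_0)+O(\beta^2).$$
Thus $\|\zeta(i+t)\|\le e^{-\gamma t}\|\zeta(i)\|+O(\beta^2)$. It follows that $\|\zeta(\tau_0)\|=O(\beta^2)$ and $\beta/2\le|\xi(\tau_0)|=O(\beta)$.

The positions obey their own stable linear equation. By the same argument, they stay within $O(\varepsilon_0)$ of uniform. For small $\beta$, the point $Z(\tau_0)$ is therefore within $O(\varepsilon_0)$ of one of the sets
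$$\{z\in D_0:z\succeq z_0+\tfrac\beta4h\},\qquad\{z\in D_0:z\preceq z_0-\tfrac\beta4h\}.$$
By Lemma 6(a), these compact sets lie in the open basins of $z_+$ and $z_-$. For small $\varepsilon_0$, so do their closed $O(\varepsilon_0)$-neighborhoods, which we take as $K_\pm$. ∎

**Final argument.** We now prove Theorem 4. By Lemma 5 and Fact 1, there are small open balls $U_\pm$ around $z_\pm$ that the flow contracts by a fixed factor per round. Apply Lemma 4 to each round and take a union bound. A chain that enters $U_\pm$ stays within $\varepsilon$ of $z_\pm$ for $e^{cn}$ rounds, except with probability $e^{-cn}$. Let $\tau$ be the hitting time of $U_+\cup U_-$.

By Lemma 6(b), every trajectory enters the open set $U_0\cup U_+\cup U_-$. By compactness of $D$, it does so within a uniformly bounded time and with a uniform margin. By Lemma 4, the chain does the same with probability $1-o(1)$.

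If the chain enters $U_0$, Lemma 7 brings it to $K_+\cup K_-$ with probability $1-o(1)$. From there, the same compactness argument brings it to $U_+\cup U_-$ in bounded time.

From every state, we thus have a trial of expected length $O(\log m)$ that succeeds with probability at least $1/2$. Repeating it gives $\mathbb E\tau=O(\log n)$. ∎

## 6 Application: Fixed Conflict Graphs

We now remove the coins, so that the scheduler is the only source of randomness.

**Theorem 5.** *Fix $s\ge2$, a sufficiently large $d$, and $\tau=1/\lceil d^{1/(20s)}\rceil$. There is $c>0$ such that the following holds for all large $m$. Let $P$ be the adjacency matrix of a $d$-regular bipartite graph with sides $L,R$ of size $m$ and second largest eigenvalue at most $2\sqrt d$. Run $SCU_P(0,s)$, starting the clocks of $R$ at time $\tau$.*

*With probability at least $1-e^{-cm}$, in every round up to time $e^{cm}$, at most a fraction $2d^{-5/4}$ of $R$ commits. Consequently, at most a fraction $2d^{-1/4}$ of $L$ suffers an invalidation in each such round.*

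The bipartite Ramanujan graphs of [14] satisfy the hypothesis. They are Cayley graphs, so all their processes have the same long-run latency. With $s=1$, Theorem 2 erases the head start on these graphs in $O(\log n)$ rounds.

*Proof.* Let $K=1/\tau$ and $b=\lfloor md^{-5/4}\rfloor$. Divide time into *slots* of length $\tau$, and slots into equal *cells* of length $\gamma\in[d^{-3/4}/2,\,d^{-3/4}]$. A *block* consists of $K$ consecutive slots. A slot is *quiet* if at most $b/100$ processes of $R$ commit in it.

**Claim.** *For each block starting at a time $t_0\ge\tau$, the following holds except with probability $e^{-\Omega(b)}$. If the preceding slot is quiet, then fewer than $b$ processes of $R$ commit in the block, and the block contains a quiet slot.*

The first slot is quiet. Given the claim, we can repeatedly start a new block at the end of a quiet slot of the current block. Any round after time $\tau$ is covered by two of these blocks. A union bound over all blocks up to time $e^{cm}$ then proves the theorem.

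To prove the claim, call $w\in R$ *exceptional* if it takes more than $\sqrt K$ steps in the block, or finishes an attempt of duration at most $2\gamma$ there. These events depend on separate clocks. Each has probability at most
$$\Pr[\mathrm{Poisson}(1)>\sqrt K]+(2\gamma)^s=O(d^{-3/2}),$$
where we use $s\ge2$. By a Chernoff bound, we may assume that at most $b/200$ processes are exceptional.

If fewer than $b$ processes of $R$ commit in the block, then by averaging some slot contains commits by at most $b/\sqrt K+b/200\le b/100$ of them. It remains to exclude the possibility that $b$ or more commit.

Suppose they do. Order them by the cell of their first commit in the block, breaking ties by identifier, and let $w_1,\dots,w_b$ be the first $b$. Let $J_i$ be the cell just before the one containing that commit of $w_i$. Let $Q\subseteq R$ be the set of processes that commit in the preceding slot, so that $|Q|\le b/100$. Define the disjoint sets
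$$A_i=N(w_i)\setminus N(Q\cup\{w_1,\dots,w_{i-1}\}).$$
By Fact 5, $\sum_i|A_i|\ge db/5-db/100$. Since $|A_i|\le d$, at least $0.09b$ indices have $|A_i|\ge d/10$. Among them is a set $I$ of at least $b/20$ indices for which $w_i$ is not exceptional.

Fix $i\in I$ and $u\in A_i$. The successful attempt of $w_i$ lasts longer than $2\gamma$, so it is open throughout $J_i$. Hence $u$ does not commit in $J_i$. On the other hand, by the definition of $A_i$, no neighbor of $u$ commits between $t_0-\tau$ and the end of $J_i$. We conclude that

> $(*)$ $u$ has no attempt that starts in the $\tau/2$ time units before $J_i$ and ends in $J_i$.

For a fixed cell $J_i$, the event $(*)$ depends only on the clock of $u$. Whatever the position of $u$, the event fails if $u$ takes a prescribed number of steps, between $s$ and $2s$, in those $\tau/2$ time units, and then takes a step in $J_i$. This has probability $\Omega(\tau^{2s}\gamma)=\Omega(d^{-0.85})$, with constants depending only on $s$.

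Now fix $Q$, the set $\{w_1,\dots,w_b\}$, the cells, and $I$. These determine the order and the sets $A_i$. At least $db/200$ distinct processes must satisfy $(*)$, which has probability $\exp(-\Omega(b\,d^{0.15}))$. The number of choices is at most
$$(em/b)^{2b}\,\gamma^{-b}\,2^b=\exp(O(b\log d)).$$
For large $d$, a union bound proves the claim. ∎

## 7 Discussion

With partial conflicts, a fair scheduler and symmetric code do not guarantee fair service in executions of realistic length. They do guarantee it when an attempt is exposed to conflicts for a single step, however dense the conflicts are. One additional read is enough to let a random fluctuation determine who is served well for an exponentially long time. This gives a reason, separate from throughput, to keep the exposed part of a retry loop short.

Our model treats validation as one atomic step and draws conflicts independently. Theorems 2–5 also assume that there is no preamble. A preamble makes positions depend on past outcomes, and we do not know whether Theorem 2 survives this.

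The threshold $d^*(s)$ is proved for regular matrices with small entries. For fixed graphs, Theorem 5 needs a large degree and a head start. It remains open to find the critical degree there, and to show that a winner emerges from a simultaneous start.
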